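# Exact penalization under vanishing inexactness in simple bilevel variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of a convex function over the solutions of a monotone variational inequality can be penalized exactly once the Minty gap of the lower level is allowed to reach some $\varepsilon>0$. We ask, for a given operator, whether the penalty parameter must blow up as $\varepsilon$ vanishes, and how fast. We first show that Tikhonov regularization determines the widths of the set of $\varepsilon$-solutions up to the sharp factor 4. We deduce that the parameter stays bounded for all objectives that select a relative interior solution if and only if strict complementarity holds and the operator is locally affine and skew-symmetric along the optimal face. Every polynomial rate other than $\varepsilon^{-1/2}$ is characterized as well. Finally, for Lipschitz operators on polytopes, growth of order $\varepsilon^{-1/2}$ cannot be avoided when the solution set has odd codimension in that face.

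**Keywords:** Bilevel problem, Exact penalization, Minty gap function, Error bounds, Variational inequalities

## 1. Introduction

Choosing among the equilibria of a monotone system leads to the simple bilevel variational problem
$$\min\{f(x)\mid x\in C,\ \langle G(x),y-x\rangle\ge0\ \ \forall y\in C\},\tag{OPVI}$$
with convex $f$ and $C$ and monotone $G$. Its feasible region $S$ is the set of zeros in $C$ of the convex Minty gap function
$$\psi(x):=\max\{\langle G(y),x-y\rangle\mid y\in C\}.$$
The constraint $\psi(x)\le0$ has no Slater point. Bigi and Tomassini [1], extending the treatment of affine operators in [2], therefore relax it to $\psi(x)\le\varepsilon$. They prove that the relaxed constraint can be penalized exactly, uniformly over its cutting plane approximations.

The failure of a constraint qualification does not by itself rule out exact penalization. Linear programs and matrix games, for instance, need no relaxation. So for which operators is the inexactness really needed, and what does it cost to let it vanish?

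A linear error bound for $\psi$, that is, weak sharpness in the sense of [3], gives exactness at $\varepsilon=0$. For a single objective, exactness amounts to the existence of a Lagrange multiplier [4, 5]. These criteria, like those in [6], involve $\psi$ or its subdifferential rather than the structure of $G$. Marcotte and Zhu [7] characterized the linear error bound through the values of $G$ on $S$ when $G$ is pseudomonotone$^+$; see [8, 9] for related results. That assumption excludes even a rotation of the plane. Recent rates for hierarchical problems [10, 11] use the sufficient condition $\langle G(x^*),x-x^*\rangle\ge\kappa\operatorname{dist}(x,S)^p$, which fails at any interior solution $x^*$ unless $S=C$.

For a convex function, quadratic growth is equivalent to metric subregularity of the subdifferential [12]. We know of no such equivalence linking $\psi$ to a general monotone operator. The function $\psi$ is a section of the Fitzpatrick function [13], for which good lower bounds are available [14]. Necessary conditions require the opposite kind of information, namely points far from $S$ at which the maximum defining $\psi$ is small.

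This paper obtains such points by a duality argument on finite sets of cuts. There are three main consequences.

- **Bounded parameters.** They force strict complementarity, and they force $G$ to be locally affine and skew-symmetric along the optimal face. These conditions are also sufficient for objectives that select a relative interior point of $S$. No smoothness, polyhedrality or paramonotonicity is assumed.
- **Polynomial growth.** For the same objectives and $\gamma\ne1/2$, the rate $O(\varepsilon^{\gamma-1})$ is equivalent to a skew-symmetric expansion of the Tikhonov solutions. At $\gamma=1/2$ the equivalence fails by exactly a logarithm.
- **Parity.** Suppose $G$ is $L$-Lipschitz with a unique, interior solution. In odd dimension the set of $\varepsilon$-solutions has diameter at least $\sqrt{\varepsilon/L}$ for small $\varepsilon$, so the parameters cannot all be $o(\varepsilon^{-1/2})$. In the plane, every rate $\varepsilon^{-1/p}$ with $p\ge2$ occurs.

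Section 2 relates the penalty parameters to the size of the inexact solution sets, and Section 3 estimates the widths of these sets. Section 4 proves the characterizations and the lower bounds. Section 5 computes exact rates for some classes of problems.

## 2. Inexact bilevel problem

The standing assumptions are those of [1]:

- **(A1)** $C\subset\mathbb R^n$ is a nonempty compact convex set,
- **(A2)** $f$ is a convex function on $\mathbb R^n$,
- **(A3)** $G$ is a continuous monotone map of $\mathbb R^n$ into itself.

We write $a\asymp b$ when $a/b$ stays between two positive constants for small values of the argument.

### 2.1. Framework and basic tools

Let $S_\varepsilon:=\{x\in C\mid\psi(x)\le\varepsilon\}$, so that $S=S_0$. For $g\in\mathbb R^n$ let
$$Z(g):=\{z\in C\mid\langle G(z)-g,y-z\rangle\ge0\ \ \forall y\in C\}.$$
Thus $Z(0)=S$, and $Z(-\lambda c)$ is the set of Tikhonov solutions for the objective $\langle c,x\rangle$ with parameter $\lambda$. Each $Z(g)$ is nonempty, compact and convex, and it has the Minty description [15, Sections 2.2 and 2.3]
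$$Z(g)=\{z\in C\mid\langle G(y),z-y\rangle\le\langle g,z-y\rangle\ \ \forall y\in C\}.\tag{1}$$
For $z\in Z(g)$, $z'\in Z(h)$ and $x\in C$, monotonicity and the choice $y=z$ in the definition of $\psi$ give, respectively,
$$\langle g-h,z-z'\rangle\ge0,\qquad\psi(x)\ge\langle g,x-z\rangle.\tag{2}$$

**From now on the origin is placed at a point of the relative interior $\operatorname{ri}S$.** Then $\langle G(y),y\rangle\ge0$ on $C$, and $\langle g,z\rangle\ge0$ for $z\in Z(g)$. By convexity, $\theta S_\varepsilon\subseteq S_{\theta\varepsilon}$ for $\theta\in[0,1]$.

Let $V$ be the span of $S$, let $E:=V^\perp$ and $m:=\dim E$, and let $P$ be the orthogonal projection onto $E$. Statements involving $E$ are trivial if $m=0$, so their proofs take $m\ge1$.

Fix $r>0$ such that $S$ contains all $v\in V$ with $\|v\|\le r$, and let $D$ be the diameter of $C$. Set $\eta:=D/r$ if $V\neq\{0\}$, and $\eta:=0$ otherwise. Since $\langle G(y),y-v\rangle\ge0$ for all those $v$, we have $r\|(I-P)G(y)\|\le\langle G(y),y\rangle$. Hence
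$$|\langle(I-P)G(y),x\rangle|\le\eta\,\langle G(y),y\rangle\qquad\forall x,y\in C.\tag{3}$$

The *optimal face* $F$ is the smallest face of $C$ containing $S$. Its span is
$$U=\{d\mid\pm td\in C\text{ for some }t>0\}.$$
We have $V\subseteq U$ and $G(0)\in U^\perp$, and $C$ contains a neighbourhood of $0$ in $U$. The orthogonal projection onto $U$ is denoted by $P_U$.

**Definition 1.** *Strict complementarity* holds if there is $\mu>0$ such that $\langle G(0),y\rangle\ge\mu\operatorname{dist}(y,U)$ for all $y\in C$.

This condition is automatic when $0\in\operatorname{int}C$. For polytopes it is the usual requirement $-G(0)\in\operatorname{ri}N_C(0)$, where $N_C$ is the normal cone. It implies
$$\nu\in U^\perp,\ \ \|\nu-G(0)\|\le\mu\quad\Longrightarrow\quad\langle\nu,y\rangle\ge0\ \ \forall y\in C.\tag{4}$$

### 2.2. The exact penalty parameter

The optimal value $\varphi_f(\varepsilon):=\min\{f(x)\mid x\in S_\varepsilon\}$ is convex, nonincreasing and continuous on $[0,+\infty)$. The penalized problem
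$$\min\{f(x)+\rho(\psi(x)-\varepsilon)^+\mid x\in C\}$$
has value $\varphi_f(\varepsilon)$ precisely when $\rho$ is at least
$$\rho_f(\varepsilon):=\sup_{\varepsilon'>\varepsilon}\frac{\varphi_f(\varepsilon)-\varphi_f(\varepsilon')}{\varepsilon'-\varepsilon}.$$
For larger $\rho$ its solutions are the minimizers of $f$ on $S_\varepsilon$. For smaller $\rho$ none of its solutions lies in $S_\varepsilon$. Since $-\rho_f$ is the right derivative of $\varphi_f$, we have $\rho_f(\varepsilon)\uparrow\rho_f(0)\in[0,+\infty]$ as $\varepsilon\downarrow0$, and
$$\varepsilon\rho_f(\varepsilon)\le\varphi_f(0)-\varphi_f(\varepsilon)=\int_0^\varepsilon\rho_f(t)\,dt\qquad(\varepsilon>0).\tag{5}$$

Lower bounds on $\rho_f(\varepsilon)$ also apply to the final parameter $\bar\rho$ of Algorithm 1 in [1], whatever cuts it generates. Indeed, its iterates satisfy $f(x_k)\le\min_C\big(f+\bar\rho(\psi-\varepsilon)^+\big)$, and $f(x_k)$ reaches or tends to $\varphi_f(\varepsilon)$.

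We call $f$ *admissible* if (OPVI) has an optimal solution in $\operatorname{ri}S$. Fix an orthonormal basis $e_1,\dots,e_m$ of $E$. The $2m$ *test objectives* $\frac12\|x\pm e_i\|^2$ are admissible, as they all select the origin. Define
$$\rho^*(\varepsilon):=\max\{\rho_f(\varepsilon)\mid f\text{ is a test objective}\},\qquad w(\varepsilon):=\max\{\|Px\|\mid x\in S_\varepsilon\}.$$
Then $w(\varepsilon)\to0$ as $\varepsilon\downarrow0$, and $w(\varepsilon)/\varepsilon$ is nonincreasing. The estimate $w(\varepsilon)=O(\varepsilon^\gamma)$ is the same as the error bound $\operatorname{dist}(x,\operatorname{aff}S)\le\kappa\psi(x)^\gamma$ on $C$.

**Proposition 1.** *Under (A1)–(A3), the following statements hold for every $\gamma\in(0,1]$.*

1. *If $w(\varepsilon)=O(\varepsilon^\gamma)$, then $\rho_f(\varepsilon)=O(\varepsilon^{\gamma-1})$ for every admissible $f$.*
2. *If $\rho^*(\varepsilon)=O(\varepsilon^{\gamma-1})$, then $w(\varepsilon)=O(\varepsilon^\gamma)$. The same holds with $o$ in place of $O$.*
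3. *If $w(\varepsilon)\asymp\varepsilon^\gamma$, then $\rho^*(\varepsilon)\asymp\varepsilon^{\gamma-1}$.*

*Proof.* At an optimal solution in $\operatorname{ri}S$, the function $f$ has a subgradient $c\in E$. Therefore $f(x)\ge\varphi_f(0)+\langle c,Px\rangle$ for all $x$, so that
$$\varphi_f(0)-\varphi_f(\varepsilon)\le\|c\|\,w(\varepsilon).$$
Together with (5), this proves the first claim.

Next, take $x\in S_\varepsilon$ with $\|Px\|=w(\varepsilon)$. The point $x':=Px/(1+\eta)$ lies in $S_\varepsilon$: either it equals $x$, or it is a convex combination of $x$ and $(Px-x)/\eta\in S$. If $\|x'\|\le1/\sqrt m$, some test objective satisfies
$$\varphi_f(0)-\varphi_f(\varepsilon)\ge f(0)-f(x')\ge\frac{\|x'\|}{\sqrt m}-\frac{\|x'\|^2}2\ge\frac{w(\varepsilon)}{2(1+\eta)\sqrt m}.$$
The second claim now follows from the equality in (5).

If $w(\varepsilon)\asymp\varepsilon^\gamma$, the two estimates place the maximum of $\varphi_f(0)-\varphi_f(\varepsilon)$ over the test objectives between $\kappa_1\varepsilon^\gamma$ and $\kappa_2\varepsilon^\gamma$, for some $\kappa_1,\kappa_2>0$. Choose $N>1$ with $\kappa_1N^\gamma\ge2\kappa_2$. The objective attaining the maximum at $N\varepsilon$ satisfies $\varphi_f(\varepsilon)-\varphi_f(N\varepsilon)\ge\kappa_2\varepsilon^\gamma$. Hence $\rho^*(\varepsilon)\ge\kappa_2\varepsilon^{\gamma-1}/N$, and the first claim gives the matching upper bound. ∎

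Admissibility can be dropped, here and below, whenever $\operatorname{dist}(x,S)\le\kappa\|Px\|$ on $C$, since $f$ is Lipschitz on $C$. This covers unique solutions. It also covers polytopes with $S=C\cap\operatorname{aff}S$, by Hoffman's theorem [16]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

Admissibility cannot be dropped in general. For $C=[-1,1]$ and $G(x)=x^+$, the set $S=[-1,0]$ is full-dimensional, yet $f(x)=-x$ has $\rho_f(\varepsilon)=\varepsilon^{-1/2}$ for small $\varepsilon$.

## 3. Width of the inexact solution sets

The width of $S_\varepsilon$ in the direction $c$ is
$$W(c,\varepsilon):=\max\{\langle c,x-x'\rangle\mid x,x'\in S_\varepsilon\}.$$
Upper bounds on it follow from any choice of cuts. The next result gives a lower bound, and the rest of the paper rests on it. Its hypothesis says that the Fitzpatrick function of $G+N_C$ is at most $\varepsilon$ at $(z,g)$.

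**Proposition 2.** *Under (A1) and (A3), let $\varepsilon>0$, $z\in C$ and $g\in\mathbb R^n$ satisfy*
$$\langle G(y),z-y\rangle+\langle g,y\rangle\le\varepsilon\qquad\forall y\in C.\tag{6}$$
*Then $W(g,\varepsilon)\ge\langle g,z\rangle$.*

*Proof.* Put $q:=\langle g,z\rangle$. Choosing $y=z$ in (6) gives $q\le\varepsilon$. Suppose that $W(g,\varepsilon)<q$, so in particular $q>0$, and define
$$t(x):=\langle g,x\rangle/q,\qquad h_y(x):=\langle G(y),x-y\rangle/\varepsilon.$$
The interval $t(S_\varepsilon)$ contains $0$ and has length less than $1$. Thus there are $u,v>0$ with $u+v=1$ such that $-v<t<u$ on $S_\varepsilon$.

The open sets $\{h_y>1\}$, for $y\in C$, cover the compact set $\{x\in C\mid t(x)\notin(-v,u)\}$. Hence there are finitely many cuts $y_i\in C$ such that, with $h_i:=h_{y_i}$,
$$-v<t<u\quad\text{on}\quad\{x\in C\mid h_i(x)\le1\ \ \forall i\}.$$
The origin is a Slater point for these constraints, because $h_i(0)\le0$. So the problems of maximizing $t$ and $-t$ over this set have Lagrange multipliers $\alpha_i\ge0$ and $\beta_i\ge0$ [17, Theorem 28.2]. For all $x\in C$ they satisfy
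$$t(x)-u<\sum_i\alpha_i\,(h_i(x)-1),\tag{7}$$
$$-t(x)-v<\sum_i\beta_i\,(h_i(x)-1).\tag{8}$$
Set
$$a:=\sum_i\alpha_i,\qquad b:=\sum_i\beta_i,\qquad a':=\sum_i\alpha_it(y_i),\qquad b':=\sum_i\beta_it(y_i).$$
Taking $x=0$ shows that $a<u$ and $b<v$.

By monotonicity, $h_i(y_j)+h_j(y_i)\le0$ for all $i,j$. Summing (8) over the points $y_j$ with weights $\beta_j$ therefore gives
$$-b'-vb\le-b^2.$$
Summing (7) with weights $\beta_j$, summing (8) with weights $\alpha_j$, and adding the results gives
$$b'-ub-a'-va\le-2ab.$$
We add the last two inequalities and use $u+v=1$, $a<1$ and $b<v$ to get
$$-a'\le va+b(1-2a-b)\le va+v(1-a)=v.$$

On the other hand, (6) says that $h_i(z)-1\le-(q/\varepsilon)\,t(y_i)$. Since $t(z)=1$, inequality (7) at $x=z$ yields $v<-(q/\varepsilon)a'$. As $v>0$ and $0<q\le\varepsilon$, this implies $v<-a'$, a contradiction. ∎

By (1), every $z\in Z(g)$ satisfies (6) whenever $\varepsilon\ge\langle g,z\rangle$. The widths can therefore be read off the Tikhonov solutions.

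**Theorem 3.** *Under (A1) and (A3), let $c\in\mathbb R^n$, $\varepsilon>0$ and*
$$\tau:=\sup\big\{\min\{|\langle c,z\rangle|,\ \varepsilon/|\lambda|\}\ \big|\ \lambda\ne0,\ z\in Z(\lambda c)\big\}.$$
*Then $\tau\le W(c,\varepsilon)\le4\tau$, and neither constant can be improved.*

*Proof.* Let $z\in Z(\lambda c)$ and $q:=\lambda\langle c,z\rangle\ge0$. If $q\le\varepsilon$, Proposition 2 gives $W(c,\varepsilon)\ge|\langle c,z\rangle|$. If $q>\varepsilon$, we apply it at the level $q$ and use $(\varepsilon/q)S_q\subseteq S_\varepsilon$ to get
$$W(c,\varepsilon)\ge(\varepsilon/q)\,|\langle c,z\rangle|=\varepsilon/|\lambda|.$$
This proves the lower bound.

For the upper bound, take $\tau'>\tau$, $\lambda:=\varepsilon/\tau'$ and $z_\pm\in Z(\pm\lambda c)$. The definition of $\tau$ forces $|\langle c,z_\pm\rangle|\le\tau$. By (2), every $x\in S_\varepsilon$ then satisfies $\pm\langle c,x\rangle\le\tau'+\tau$. It remains to let $\tau'\downarrow\tau$.

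For sharpness, let $n=1$, $c=1$ and $\varepsilon\le1/4$. If $C=[0,1]$ and $G\equiv1$, then $W=\tau=\varepsilon$. If $C=[-1,1]$ and $G(x)=x$, then $W=4\sqrt\varepsilon$ and $\tau=\sqrt\varepsilon$. ∎

The width cannot be replaced by the extent of $S_\varepsilon$ on the side where $z$ lies.

**Example 1.** Let $C=[-1,1]^2$ and $G(x)=(x_1-2|x_2|,\,x_2)$. This map is monotone, since
$$\langle G(x)-G(y),x-y\rangle\ge(|x_1-y_1|-|x_2-y_2|)^2.$$
The cuts $(1,\pm1)$ give $\psi(x)\ge|x_2|-x_1$. Together with the cuts $(t,0)$, they show that $S=\{0\}$. For $\varepsilon\le1$ and $g=z=(-\sqrt\varepsilon,0)$ we have $z\in Z(g)$ and $\langle g,z\rangle=\varepsilon$. However, $\langle g,x\rangle\le\varepsilon^{3/2}$ on $S_\varepsilon$. For small $\varepsilon$, almost all of the width lies on the side opposite to $z$.

We record three estimates for later use. For $g\in E$ and $z\in Z(g)$, Proposition 2 at the level $\langle g,z\rangle$ gives
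$$\langle g,z\rangle\le2\|g\|\,w(\langle g,z\rangle).\tag{9}$$
Since $w(\varepsilon)/\varepsilon$ is nonincreasing, it follows that
$$2\|g\|\,w(\varepsilon)<\varepsilon\quad\Longrightarrow\quad\langle g,z\rangle<\varepsilon.\tag{10}$$
Conversely, if every $g\in E$ of norm $s$ admits some $z\in Z(g)$ with $\langle g,z\rangle\le\delta$, then (2) gives
$$w(\varepsilon)\le(\varepsilon+\delta)/s.\tag{11}$$

The last tool is a quantitative form of the classical fact that a vector field with zero symmetric gradient is affine and skew-symmetric.

**Proposition 4.** *Under (A1) and (A3), let $s>0$ and $\Gamma_s:=\{(z,g)\mid g\in E,\ \|g\|\le s,\ z\in Z(g)\}$. If $\langle g,z\rangle\le\delta$ on $\Gamma_s$, then*
$$|\langle z,h\rangle+\langle z',g\rangle|\le6\delta\qquad\forall(z,g),(z',h)\in\Gamma_s.\tag{12}$$
*Moreover, there is a skew-symmetric linear map $K:E\to E$ such that $\|Pz-Kg\|\le9m\delta/s$ on $\Gamma_s$.*

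*Proof.* By (2), the quantity $\langle z,h\rangle+\langle z',g\rangle$ is at most $2\delta$ for any two elements of $\Gamma_s$. Choose $\tilde z\in Z(-g)$ and $\tilde z'\in Z(-h)$. Pairing each of $(z,g),(\tilde z,-g)$ with each of $(z',h),(\tilde z',-h)$ produces four such quantities, whose sum is zero. So each is at least $-6\delta$, which proves (12).

Pick $z_i\in Z(se_i)$ and define $N:E\to E$ by $Ng:=-\frac1s\sum_i\langle z_i,g\rangle e_i$. By (12), each coordinate of $Pz-Ng$ is at most $6\delta/s$ in absolute value, and each entry of $N+N^T$ is at most $6\delta/s^2$ in absolute value. Hence $K:=(N-N^T)/2$ satisfies
$$\|Pz-Kg\|\le(6\sqrt m+3m)\,\delta/s\le9m\delta/s.\qquad∎$$

## 4. Vanishing inexactness

### 4.1. Bounded penalty parameters

We can now say when the inexactness is superfluous.

**Theorem 5.** *Under (A1)–(A3), the following are equivalent.*

1. *For every admissible $f$, the parameter $\rho_f(\varepsilon)$ stays bounded as $\varepsilon\downarrow0$, that is, $\rho_f(0)<+\infty$.*
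2. *$w(\varepsilon)=O(\varepsilon)$.*
3. *There are $s>0$ and a skew-symmetric $K:E\to E$ such that $Pz=Kg$ on $\Gamma_s$.*
4. *Strict complementarity holds, and there is a skew-symmetric $M:U\to U$ such that $P_UG(u)=Mu$ for all sufficiently small $u\in U$.*

*In this case $\ker M=V$, so $\dim F-\dim S$ is even.*

*Proof.* Statements 1 and 2 are equivalent by Proposition 1.

*2 ⇒ 3.* Let $w(\varepsilon)\le\kappa\varepsilon$ for all $\varepsilon$, and take $s<1/(2\kappa)$. Then (9) forces $\langle g,z\rangle=0$ on $\Gamma_s$, so Proposition 4 applies with $\delta=0$.

*3 ⇒ 4.* For $g\in E$, the equality $Pz=Kg$ implies $\langle g,z\rangle=0$. By (1), the set $\Gamma_s$ therefore consists of the pairs $(z,g)\in C\times E$ such that
$$\|g\|\le s,\qquad Pz=Kg,\qquad\langle G(y),z-y\rangle+\langle g,y\rangle\le0\ \ \forall y\in C.$$
In particular, $\Gamma_s$ is convex.

Fix $\theta\in(0,1/2]$ with $4\theta D\le r$. Let $v\in V$ and $g\in E$ satisfy $\|v\|\le r/4$ and $\|g\|\le\theta s$, and choose $z\in Z(g/\theta)$. The vector
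$$v':=\frac{v-\theta(z-Pz)}{1-\theta}$$
lies in $V$ and has norm at most $r$, so $(v',0)\in\Gamma_s$. By convexity,
$$(v+Kg,\,g)=\theta\,(z,g/\theta)+(1-\theta)(v',0)\in\Gamma_s.$$

Put $U':=V\oplus\operatorname{range}K$. Since $K$ is skew-symmetric, it is invertible on its range, and $U'^\perp=\ker K$. Let $M:U'\to U'$ vanish on $V$ and invert $K$ on $\operatorname{range}K$. This map is skew-symmetric. Taking $v=u-Pu$ and $g=Mu+\nu$ above, we obtain
$$u\in Z(Mu+\nu)\qquad\text{for all small }u\in U',\ \nu\in U'^\perp.\tag{13}$$

With $u=0$, this gives $\langle G(0),y\rangle\ge\mu\operatorname{dist}(y,U')$ on $C$ for some $\mu>0$. As $G(0)\in U^\perp$, it follows that $U\subseteq U'$. Conversely, (13) shows that small vectors of $U'$ lie in $C$, so $U'\subseteq U$. Thus $U'=U$ and strict complementarity holds. Finally, a small $u\in U$ lies in $Z(Mu)\cap\operatorname{ri}F$, whence $P_U(G(u)-Mu)=0$.

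*4 ⇒ 2.* For small $u\in U$ and $\nu\in U^\perp$, the vector $G(u)-Mu-\nu$ lies in $U^\perp$ and is within $\mu$ of $G(0)$. By (4), we have $u\in Z(Mu+\nu)$.

In particular, small vectors of $\ker M$ lie in $S$, so $\ker M\subseteq V$. Conversely, a small $u\in V$ is a solution in $\operatorname{ri}F$, so $Mu=P_UG(u)=0$. Hence $\ker M=V$ and $E=\operatorname{range}M\oplus U^\perp$.

For small $s$, every $g\in E$ of norm $s$ is therefore of the form $Mu+\nu$ with $u$ and $\nu$ small. Then $u\in Z(g)$ and $\langle g,u\rangle=0$, so (11) gives $w(\varepsilon)\le\varepsilon/s$.

The last assertion holds because $\dim U-\dim V$ is the rank of a skew-symmetric map. ∎

Suppose that $S$ meets the interior of $C$. Then $U=\mathbb R^n$, and statement 4 says that $G$ itself is skew-symmetric and linear near the origin. Thus the inexactness of [1] is indispensable for *every* non-affine analytic operator with an interior solution.

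If $G$ is paramonotone, statement 4 forces $M=0$ and $U=V$. It then reduces to the weak sharpness condition of [7] at the origin.

On polytopes, the same conditions decide whether finitely many cuts can identify the affine hull of $S$.

**Proposition 6.** *Under (A1) and (A3), let $C$ be a polytope. The statements of Theorem 5 hold if and only if some finite set $B\subseteq C$ satisfies*
$$\{x\in C\mid\langle G(y),x-y\rangle\le0\ \ \forall y\in B\}\subseteq V.$$

*Proof.* Given such a set $B$, Hoffman's theorem yields $\|Px\|\le\kappa\psi(x)$ on $C$, which is statement 2.

Conversely, assume statement 4, and let $B$ consist of $0$ and the vectors $\pm u_i$, where the $u_i$ are small and form a basis of $U$. The cut at $0$ forces $x\in U$. The other cuts then force $\langle Mu_i,x\rangle=0$ for all $i$, so $x\in\ker M=V$. ∎

### 4.2. Polynomial growth

Unbounded parameters correspond to an approximate form of statement 3. The proof compares linear approximations on dyadic scales, in the manner of Campanato [18].

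**Theorem 7.** *Under (A1)–(A3), let $\gamma\in(0,1)$ and $\beta:=\gamma/(1-\gamma)$. If $\gamma\ne1/2$, the following are equivalent.*

1. *$\rho_f(\varepsilon)=O(\varepsilon^{\gamma-1})$ for every admissible $f$.*
2. *$w(\varepsilon)=O(\varepsilon^\gamma)$.*
3. *There is a skew-symmetric $K:E\to E$ such that $Pz=Kg+O(\|g\|^\beta)$, uniformly over $z\in Z(g)$, as $g\to0$ in $E$.*

*If $\gamma=1/2$, the first two statements are equivalent, follow from the third, and imply $\|Pz\|=O(\|g\|\log(1/\|g\|))$.*

*Proof.* Proposition 1 gives the equivalence of statements 1 and 2. Statement 3 implies $\langle g,z\rangle=O(\|g\|^{1+\beta})$, so (11) with $s=\varepsilon^{1-\gamma}$ yields statement 2.

Now let $w(\varepsilon)\le\kappa\varepsilon^\gamma$ for all $\varepsilon$. By (9),
$$\langle g,z\rangle\le(2\kappa\|g\|)^{1+\beta}\qquad\forall g\in E,\ z\in Z(g).$$
Proposition 4 then provides a constant $\kappa'$ and skew-symmetric maps $K_k$, for $k\ge0$, such that
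$$\|Pz-K_kg\|\le\kappa'2^{-k\beta}\qquad\text{on }\Gamma_{2^{-k}}.\tag{14}$$
Comparing two consecutive estimates on the sphere $\|g\|=2^{-k-1}$ gives
$$\|K_{k+1}-K_k\|\le4\kappa'2^{-k(\beta-1)}.$$
If $\beta>1$, the maps $K_k$ converge to a skew-symmetric $K$, and $\|K_k-K\|=O(2^{-k(\beta-1)})$. If $\beta<1$, the same bound holds with $K=0$. If $\beta=1$, then $\|K_k\|=O(k)$. In each case the conclusion follows from (14), with $k$ chosen so that $2^{-k-1}<\|g\|\le2^{-k}$. ∎

For $\gamma<1/2$ the term $Kg$ is negligible. When the solution is unique, statement 3 is then Hölder subregularity of $G+N_C$. For $\gamma>1/2$ the skew-symmetric term is essential. At $\gamma=1/2$, the case of quadratic growth, the logarithm cannot be removed, so the equivalence of [12] does not carry over to the Minty gap. The next example shows this by adapting the standard counterexample to Korn's inequality in $L^\infty$.

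**Example 2.** Let $J$ be the rotation of the plane by a right angle, and set
$$Y(g):=g+\log(1/\|g\|)\,Jg,\qquad Y(0):=0.$$
For $g\ne0$,
$$\langle Y'(g)d,d\rangle=\|d\|^2-\frac{\langle Jg,d\rangle\langle g,d\rangle}{\|g\|^2}\ge\frac{\|d\|^2}2.$$
So $Y$ is continuous and strongly monotone, and $G:=Y^{-1}$ is strictly monotone and 2-Lipschitz. On $C=[-1,1]^2$ we have $Z(g)=\{Y(g)\}$ for small $g$. Since $\langle g,Y(g)\rangle=\|g\|^2$, estimate (11) gives $w(\varepsilon)\le2\sqrt\varepsilon$ for small $\varepsilon$. Nevertheless, $\|Y(g)\|\ge\|g\|\log(1/\|g\|)$.

### 4.3. The square root barrier

Theorem 5 has two necessary conditions of a discrete nature: even codimension and strict complementarity. We now show that the failure of either has a definite cost, provided that for some $L>0$
$$\|G(x)-G(0)\|\le L\|x\|\qquad\forall x\in C.\tag{15}$$

The first result uses the hairy ball theorem [19]: if $H$ is a Euclidean space of odd dimension, any continuous map from a sphere centred at the origin of $H$ into $H$ sends some point to a multiple of itself.

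**Theorem 8.** *Under (A1), (A3) and (15), suppose that strict complementarity holds and $\dim F-\dim S$ is odd. Then, for every sufficiently small $\varepsilon>0$, there are $x,x'\in S_\varepsilon$ such that*
$$\|P(x-x')\|\ge\sqrt{\frac{\varepsilon}{(1+\eta)L}}.$$

*Proof.* Let $t$ denote the right-hand side, and let $H:=U\cap E$, which has odd dimension. Take $\varepsilon$ so small that $Lt\le\mu$ and the sphere of radius $t$ in $H$ lies in $C$.

By the hairy ball theorem, at some point $z$ of this sphere the projection of $G(z)$ onto $H$ equals $\lambda z$ for some $\lambda\in\mathbb R$. Since $G(0)\in U^\perp$,
$$\lambda t^2=\langle G(z),z\rangle=\langle G(z)-G(0),z\rangle\in[0,Lt^2].$$
According to the splitting $\mathbb R^n=H\oplus V\oplus U^\perp$, write
$$G(z)=\lambda z+(I-P)G(z)+\nu,$$
where $\nu\in U^\perp$ and $\|\nu-G(0)\|\le Lt\le\mu$. For every $y\in C$, monotonicity, (3) and (4) give
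$$\langle G(y),z-y\rangle\le\langle G(z),z-y\rangle\le(1+\eta)\lambda t^2-\langle\lambda z,y\rangle\le\varepsilon-\langle\lambda z,y\rangle.$$
If $\lambda=0$, then $z\in S_\varepsilon$, and we take $x=z$ and $x'=0$. If $\lambda>0$, Proposition 2 with $g=\lambda z$ provides $x,x'\in S_\varepsilon$ such that $\langle z,x-x'\rangle\ge t^2$. As $z\in E$ and $\|z\|=t$, the claim follows. ∎

For a unique interior solution in odd dimension, this reads $\operatorname{diam}S_\varepsilon\ge\sqrt{\varepsilon/L}$. The constant does not depend on $n$. It is optimal up to a factor 4, as $G(x)=Lx$ shows.

For linear complementarity problems, degeneracy is known to bring square roots into error bounds [20]. The next theorem shows that, for the Minty gap, this happens for every degenerate Lipschitz problem on a polytope.

**Theorem 9.** *Under (A1), (A3) and (15), suppose that $C$ is a polytope and strict complementarity fails. Then $\liminf_{\varepsilon\downarrow0}w(\varepsilon)/\sqrt\varepsilon>0$.*

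*Proof.* The tangent cone $T:=\mathbb R_+C$ is closed and has lineality space $U$. Thus $T\cap U^\perp$ is a closed pointed cone, and it contains $y-P_Uy$ for every $y\in C$. Since strict complementarity fails, compactness provides a unit vector $d\in T\cap U^\perp$ with $\langle G(0),d\rangle=0$. Pointedness provides a nonzero $c\in U^\perp$ such that
$$\langle c,y\rangle\ge\operatorname{dist}(y,U)\ge|\langle d,y\rangle|\qquad\forall y\in C.$$
Both $c$ and $d$ lie in $E$, and $0\in Z(-\lambda c)$ for all $\lambda\ge0$.

Take $\omega>w(\varepsilon)$ and $s:=\varepsilon/(2\omega)$. By (10), inequality (12) holds with $\delta=\varepsilon$. Pairing any $(z',h)\in\Gamma_s$ with $(0,-sc/\|c\|)$ gives
$$|\langle d,z'\rangle|\le\langle c,z'\rangle\le12\|c\|\omega.$$
Now fix $z\in Z(sd)$, and pair $(z,sd)$ with the elements $(z',h)\in\Gamma_s$ for which $\|h\|=s$. We get $|\langle z,h\rangle|\le6\varepsilon+12s\|c\|\omega$. Hence
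$$\|Pz\|\le\kappa\omega,\qquad\kappa:=12(1+\|c\|).$$

Let $t:=2\kappa\omega$ and $y:=td$. This point lies in $C$ when $\omega$ is small, which can be arranged for all small $\varepsilon$. By (1),
$$\langle G(y),y-z\rangle\ge s\,(t-\langle d,z\rangle)\ge s\kappa\omega=\kappa\varepsilon/2.$$
On the other hand, $\langle G(0),y\rangle=0$ and $\langle G(0),Pz\rangle=\langle G(0),z\rangle\ge0$. So (3) and (15) give
$$\langle G(y),y-z\rangle\le(1+\eta)\langle G(y),y\rangle-\langle G(y)-G(0),Pz\rangle\le\big(\tfrac32+\eta\big)Lt^2.$$
Therefore $\varepsilon\le(12+8\eta)\kappa L\omega^2$. Letting $\omega\downarrow w(\varepsilon)$ completes the proof. ∎

Combining the last two theorems with Proposition 1 gives the following rule. *For a Lipschitz monotone operator on a polytope, $\rho^*(\varepsilon)=o(\varepsilon^{-1/2})$ is possible only if strict complementarity holds and $\dim F-\dim S$ is even.*

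On the standard simplex, a unique solution must then have an odd number of positive components. For skew-symmetric linear operators, parity and strict complementarity go back to Kaplansky [21] and to Goldman and Tucker [22]. Here both properties follow from the growth of the penalty parameters alone.

## 5. Exact rates

For regular analytic operators only a discrete family of rates can occur.

**Proposition 10.** *Under (A1) and (A3), suppose that $0\in\operatorname{int}C$ and that $G$ is analytic near $0$ with nonsingular Jacobian $G'(0)$. Then either $G$ is skew-symmetric and linear near $0$, or*
$$\rho^*(\varepsilon)\asymp\varepsilon^{-1/(2k)}$$
*for some integer $k\ge1$. In the latter case, $k\ge2$ if and only if $G'(0)$ is skew-symmetric.*

*Proof.* Let $Y$ be the analytic local inverse of $G$. For small $g$, the point $Y(g)$ is isolated in the convex set $Z(g)$. Hence $Z(g)=\{Y(g)\}$ and $E=\mathbb R^n$.

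The function $q(g):=\langle g,Y(g)\rangle$ is analytic and nonnegative. If it vanishes identically, Proposition 4 shows that $Y$, and hence $G$, is skew-symmetric and linear near $0$.

Otherwise its lowest homogeneous term has even degree $2k$. Then (11) with $s=\varepsilon^{1/(2k)}$ gives $w(\varepsilon)=O(\varepsilon^{1-1/(2k)})$. Along a direction where that term is positive, $q$ takes each small value $\varepsilon$ at a point with $\|g\|\asymp\varepsilon^{1/(2k)}$. So (9) gives the matching lower bound, and Proposition 1 yields the rate.

Finally, the quadratic term $\langle g,G'(0)^{-1}g\rangle$ vanishes identically exactly when $G'(0)$ is skew-symmetric. ∎

**Example 3.** On $C=[-1,1]^2$, take the strictly monotone operator $G(x)=Jx+\|x\|^{p-2}x$ with real $p\ge2$, which is Lipschitz on $C$. For small $g$, the unique $z\in Z(g)$ satisfies $\|z\|\asymp\|g\|$ and $\langle g,z\rangle=\|z\|^p$. By (9) and (11), $w(\varepsilon)\asymp\varepsilon^{1-1/p}$, so $\rho^*(\varepsilon)\asymp\varepsilon^{-1/p}$.

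The even integers $p$ realize all the rates of Proposition 10. By Theorem 8, no rate with $p>2$ occurs for a Lipschitz operator on $\mathbb R^3$ with a unique interior solution.

**Example 4.** Let $n\ge2$ and $C=\{x\mid\|x+e\|\le1\}$, where $\|e\|=1$. Assume (15) and $G(0)\ne0$, so that $G(0)=-\lambda e$ for some $\lambda>0$. Then
$$\psi(x)\ge\langle G(0),x\rangle\ge\lambda\|x\|^2/2\qquad\forall x\in C,$$
so $S=\{0\}$ and $w(\varepsilon)\le\sqrt{2\varepsilon/\lambda}$.

A boundary point $z$ belongs to $Z(g)$ for $g=G(z)-G(0)+\lambda z$. Moreover, $\langle g,z\rangle\ge\lambda\|z\|^2$ and $\|g\|\le(L+\lambda)\|z\|$. As $\langle g,z\rangle$ takes all small positive values, (9) gives $w(\varepsilon)\ge\sqrt{\lambda\varepsilon}/(2L+2\lambda)$ for small $\varepsilon$. Therefore $\rho^*(\varepsilon)\asymp\varepsilon^{-1/2}$.

With the update factor $1.2$ used in [1], this rate corresponds to about $6.3$ additional penalty updates each time $\varepsilon$ is divided by ten. Table 3 of [1] reports about $6.5$ on the sphere. This is only an informal comparison, since those experiments use approximate cuts and different objectives.

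## Conclusions

Inexactness in the Minty formulation can be removed for all objectives only if the lower level is strictly complementary and is locally affine and skew-symmetric along its optimal face. Otherwise the exact penalty parameter blows up for some strongly convex quadratic objective, at a rate governed by the Tikhonov solutions. For Lipschitz operators on polytopes, both degeneracy and odd codimension rule out growth slower than $\varepsilon^{-1/2}$.

The necessary conditions and the lower bounds place no restriction on the shape of $S$. The converse statements cover all convex objectives when $S$ is a singleton, or when $C$ is a polytope and $S=C\cap\operatorname{aff}S$. In the remaining cases they cover the objectives that select a relative interior solution. A structural characterization at the relative boundary of a general solution set is not obtained here, and Example 1 indicates that it would require one-sided estimates of a different kind.
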